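# The Complexity of Hidden Convexity on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$ pseudonorm is known to agree, on the Euclidean unit sphere, with a closed convex function. Such a convex function can serve in optimization only if it has a short description. We characterize the functions for which this happens. A function on the sphere is the restriction of a closed convex function described by polynomially many second-order cone constraints if and only if it is lower semicontinuous and can be evaluated by a polynomial-size circuit of arithmetic operations, sign tests and calls to a second-order cone solver. With no bound on the size, the condition is to be lower semicontinuous and semialgebraic. Both statements fail for the convex envelope supplied by the Capra conjugacy. For instance, the rank has a hidden convex function of polynomial size, although its envelope has no second-order cone representation.

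**Keywords:** hidden convexity, Capra conjugacy, second-order cone representation, extension complexity, algebraic circuit, facial reduction.

## 1 Introduction

A function $f$ on the Euclidean unit sphere $\mathbb S$ of $\mathbb R^d$ has *hidden convexity* if it is the restriction of a closed convex function $F$ on $\mathbb R^d$. Chancelier and De Lara [7] found this property in the $\ell_0$ pseudonorm by means of the Capra conjugacy. It has since been obtained for functions of the support [8], the rank [3] and indicators of cones [10], and it yields convex lower bounds for sparse optimization [9]. These works take for $F$ a convex envelope. In general the envelope does not fit in a conic program of moderate size, or even of finite size (§4.2). However, many other convex functions take the same values on $\mathbb S$.

Here we determine the size of the smallest one, up to a polynomial. Let $\kappa(f)$ be the least number of second-order cone constraints describing such an $F$. Let $\tau(f)$ be the cost of evaluating $f$ at a point, when one may branch and solve second-order cone programs whose data depend on earlier results. We prove that **$d+\kappa(f)$ and $d+\tau(f)$ are polynomially equivalent for every lower semicontinuous (lsc) function $f$**. We also prove that $\kappa(f)$ is finite exactly when $f$ is lsc and semialgebraic. The corresponding statement for convex hulls is false even with semidefinite constraints, by Scheiderer's disproof of the Helton–Nie conjecture [18].

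The closest earlier result concerns the Boolean cube: a subset decided by a small Boolean circuit is the trace of a polytope with a small extended formulation [22, 15]. There, all values are bits and closedness is automatic. On the sphere, a sign test is not a closed relation, and solutions of conic programs jump with the data. Two other results are related. Tarasov and Vyalyi [20] evaluate arithmetic circuits on fixed inputs by semidefinite programs. Kolman, Koreček and Tiwary [16], and the concurrent works they cite, turn algorithms for support functions of polytopes into differences of two linear programs.

Section 2 defines the two complexity measures and introduces stable circuits. Section 3 translates the computation of a stable circuit into convex constraints. Section 4 contains the main theorems and their consequences. The Appendix holds the results on facial reduction and real algebraic geometry on which the proofs rest.

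## 2 Conic size and circuits

We define the size of a hidden convex function in §2.1 and the models of computation in §2.2. Throughout, $\|\cdot\|$ is the Euclidean norm, $u_+=\max(u,0)$, and "polynomial" means bounded by a universal polynomial. Coefficients and constants are arbitrary real numbers.

### 2.1 Background on conic representations

Let $\mathcal Q=\{z\in\mathbb R^3: z_0\ge (z_1^2+z_2^2)^{1/2}\}$ be the Lorentz cone, which is self-dual. A vector $z\in\mathbb R^{3r}$ has blocks $z_i=(z_{i,0},z_{i,1},z_{i,2})$.

**Definition 2.1.** The *size* of a set $C\subset\mathbb R^n$ is the least $r$, or $+\infty$ if there is none, such that
$$C=\{x:\ \exists z\in\mathcal Q^r,\ Ax+Bz=h\}\tag{1}$$
for some $A,B,h$. The size of a function is that of its epigraph.

We use the standard calculus of such sets [5]. Sizes are subadditive under intersection and do not increase under affine images or preimages. A linear inequality has size at most $1$, and so does the constraint $u^2\le vw$ with $v,w\ge0$. The Euclidean norm on $\mathbb R^n$ has size at most $n$. If $C\neq\emptyset$, then $n+3r$ equations suffice in (1). If $C$ is also bounded, then
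$$\{(\mu,x):\mu\ge0,\ x\in\mu C\}=\{(\mu,x):\mu\ge0,\ \exists z\in\mathcal Q^r,\ Ax+Bz=\mu h\},\tag{2}$$
because a solution with $\mu=0$ gives a recession direction of $C$.

**Definition 2.2.** A *convex factorization* of $f:\mathbb S\to\mathbb R\cup\{+\infty\}$ is a convex lsc function $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ equal to $f$ on $\mathbb S$. We write $\kappa(f)$ for the least size of a convex factorization.

For example, $\kappa(\ell_0)=O(d)$, as the perspective formulation [14] shows: take $F(x)=\min\{\sum_i z_i:\sum_i x_i^2/z_i\le1,\ 0\le z_i\le1\}$.

### 2.2 Circuits and stable circuits

A *circuit* is a finite sequence of gates, each reading inputs or outputs of earlier gates. The inputs and the gate outputs are its *wires*. The size of a gate is the number of reals that it reads and returns, and the size of a circuit is the sum over its gates. An *arithmetic gate* is a constant, $+$, $-$ or $\times$. A *sign gate* returns $\operatorname{sgn}u\in\{-1,0,1\}$. A *conic gate* reads $(B,h,\xi)$ and either returns an optimal solution of
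$$\min\{\langle\xi,z\rangle: Bz=h,\ z\in\mathcal Q^r\}\tag{3}$$
or returns $0$ with a flag reporting that there is none.

**Definition 2.3.** Consider a circuit with arithmetic, division ($u/0=0$), sign and conic gates. It *computes* $f$ if, at every point $x$ where $f$ is defined and whichever optimal solutions are returned, it reports whether $f(x)$ is finite and, if so, outputs $f(x)$. We write $\tau(f)$ for the least size of such a circuit.

Sign gates and products implement branching, so polynomial-time algorithms in the real number model give circuits of polynomial size.

We shall replace conic gates by gates with a closed graph. Put
$$\Delta_0=\Big\{y\in\mathcal Q^r:\sum_i y_{i,0}=1\Big\},\qquad \Delta_j=\{y\in\mathcal Q^r: y_{j,0}=1,\ y_{i,0}\le1\ \ \forall i\}\quad(1\le j\le r).$$
A *least-squares gate* is attached to one of these compact sets, say $\Delta$. It reads two matrices $B,E$ and returns $v=Ey$, where $y$ is any minimizer of $\|By\|$ on $\Delta$. By first-order optimality, its possible answers are described by
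$$y\in\Delta,\quad y'=By,\quad \zeta=B^{\top}y',\quad v=Ey,\quad \|y'\|^2+\sigma_\Delta(-\zeta)\le0.\tag{4}$$
The support function $\sigma_\Delta$ has size $O(r)$. Indeed, with $\varphi_i=\zeta_{i,0}+(\zeta_{i,1}^2+\zeta_{i,2}^2)^{1/2}$, we have $\sigma_{\Delta_0}(\zeta)=\max_i\varphi_i$ and $\sigma_{\Delta_j}(\zeta)=\varphi_j+\sum_{i\ne j}(\varphi_i)_+$.

**Definition 2.4.** Consider a circuit with arithmetic, sign and least-squares gates. In a *lazy execution*, each sign gate may return either the correct sign or $0$. The execution is *true* if all signs are correct. The circuit is *stable* if, in every lazy execution, every least-squares gate has only one possible answer.

At each input, a stable circuit has finitely many lazy executions, and exactly one of them is true.

**Proposition 2.5.** *Let a real-valued function $f$ on a subset of $\mathbb R^d$ be computed by a circuit of size $s$. There is a stable circuit, of size polynomial in $d+s$, with two outputs $p,q$ such that $q>0$ in every lazy execution and $p/q=f(x)$ in the true execution at $x$.*

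The proof is in §A.1.

## 3 Convex description of a computation

In this section, $f:\mathbb S\to[0,1]$ is lsc with $\tau(f)<+\infty$, and "polynomial" refers to $d+\tau(f)$. We fix a stable circuit given by Proposition 2.5. In §3.1 we find its true execution using only gates with a closed graph. In §3.2 we replace these gates by convex sets.

### 3.1 Finding the true execution

Let $g_1,\dots,g_n$ be the inputs of the sign gates, where we may assume $n\ge1$, and let $\omega_1,\dots,\omega_n$ be their answers. Define
$$m=\prod_{j}(\omega_jg_j+1-\omega_j^2),\qquad e=\sum_j(1-\omega_j^2)g_j^2 .$$
A lazy execution has $m>0$ and $e\geq0$, and it is true if and only if $e=0$. Let $G(x)$ be the finite set of all nonzero values $|g_j|$ that occur in lazy executions at $x$. For an integer $N\geq 2$ and $0<c<1$, put
$$\Omega_k=\{\gamma\in\mathbb R^k:\ 0<\gamma_1\le c,\ \ 0<\gamma_{i+1}\le\gamma_i^N\ \ \forall i<k\}.$$

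**Lemma 3.1.** *There are $N=2^\nu$ with $\nu$ polynomial, $c\in(0,1)$ and $K>0$ such that, for all $x\in\mathbb S$:*

1. *$G(x)^d\cap\Omega_d=\emptyset$;*
2. *every lazy execution at $x$ satisfies $\big(m\,(p-f(x)q)\big)_+^N\le Ke$.*

The proof is in §A.2. The first item limits the number of widely separated scales present at a point. The second, which uses lower semicontinuity, makes every lazy execution yield a lower bound on $f(x)$.

Let $\operatorname{Sgn}$ be the gate that returns $\operatorname{sgn}u$ if $u\ne0$, and any number in $[-1,1]$ if $u=0$. A *run with threshold* $\theta\ge0$ is a copy of the stable circuit in which the sign gates are replaced by
$$\omega_j=\tfrac12\big(\operatorname{Sgn}(g_j-\theta)+\operatorname{Sgn}(g_j+\theta)\big),$$
followed by the computation of the products
$$\lambda=\prod_j(g_j^2-\theta^2)^2,\qquad a=\lambda\cdot(mp),\qquad b=\lambda\cdot(mq),\qquad\eta=\lambda\cdot e.$$

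A run is *tied* if $|g_j|=\theta$ for some $j$. Before its first tie, a run is the beginning of a lazy execution, and each of its gates has only one possible answer. Hence:

- an untied run is a lazy execution and has $\lambda>0$;
- a tied run has $\theta\in G(x)\cup\{0\}$ and $a=b=\eta=0$.

Let $\Lambda$ be a positive upper bound on $\lambda$ over all runs with $x\in\mathbb S$ and $\theta\in[0,1]$. The *compound circuit* performs $d$ rounds, starting from $\theta_1=c$. Round $k$ consists of $d$ runs with thresholds $\theta_k,\theta_k^N,\dots,\theta_k^{N^{d-1}}$, after which we set
$$\theta_{k+1}=\Big(\frac1{dn\Lambda}\sum_{\text{runs of round }k}\eta\Big)^N .$$
Powers are computed by repeated squaring, so the compound circuit has polynomial size. The thresholds and all the values $a,b,\eta$ are determined by $x$.

Successive scales, weights that vanish at jumps and repeated runs also appear in the piecewise linear constructions of [16]. Here the number of rounds is controlled by Lemma 3.1.

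**Proposition 3.2.** *With $K'=K\Lambda^{N-1}$, we have, for all $x\in\mathbb S$,*
$$f(x)=\min\{t\in[0,1]:\ (a-tb)_+^N\le K'\eta\ \text{ for each of the } d^2\text{ runs}\}.\tag{5}$$

*Proof.* First, we show that some untied run is the true execution. Let $\gamma_k$ be the largest $|g_j|$ answered by $0$ in an untied run of round $k$, or $0$ if there is none. If $\theta_k\in[0,c]$, then each run of that round has $0\le\eta\le n\Lambda\gamma_k^2$, so that
$$\gamma_k\le\theta_k,\qquad 0\le\theta_{k+1}\le\gamma_k^{2N}\le\gamma_k^N.\tag{6}$$
By induction, all thresholds lie in $[0,c]$.

Suppose that no untied run is true. If $\theta_k>0$, the thresholds of round $k$ form a point of $\Omega_d$, so one of its runs is untied by Lemma 3.1(1). That run has $e>0$, whence $\gamma_k\in G(x)$ and $\theta_{k+1}>0$. By induction and (6), we obtain $(\gamma_1,\dots,\gamma_d)\in G(x)^d\cap\Omega_d$, a contradiction.

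Second, we prove (5). An untied true run has $\eta=0$ and $\lambda mq>0$, so its constraint reads $t\ge p/q=f(x)$. The value $t=f(x)$ satisfies the constraint of every tied run trivially. It satisfies that of every untied run by Lemma 3.1(2), multiplied by $\lambda^N$. ∎

### 3.2 Convex models of gates

The next lemma says that multiplying an extreme point by a bounded scalar can be expressed by convex constraints. The device goes back to Balas [2] and to Lovász and Schrijver [17].

**Lemma 3.3.** *Let $C$ be a nonempty compact convex set of size $r$, let $M>0$, and define*
$$C^\times=\{(t,u,u'):\ |t|\le M,\ \ Mu+u'\in(M+t)C,\ \ Mu-u'\in(M-t)C\}.$$
*This set is compact and convex, has size at most $2r+2$, and contains $(t,u,tu)$ whenever $|t|\le M$ and $u\in C$. If $(t,u,u')\in C^\times$ and $u$ is an extreme point of $C$, then $u'=tu$.*

*Proof.* The size bound follows from (2), and only the last claim needs an argument. Write $Mu\pm u'=(M\pm t)u^\pm$ with $u^\pm\in C$. Then $u$ is the convex combination of $u^+$ and $u^-$ with weights $(M\pm t)/2M$. Hence $u^\pm=u$ whenever its weight is positive, and either case gives $u'=tu$. ∎

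To apply this lemma repeatedly, we carry each number together with its square. Fix $M\ge1$ bounding all wires in all executions of the compound circuit on $\mathbb S$. It exists because every gate maps bounded sets to bounded sets. Let
$$\mathcal P=\{(u,w):u^2\le w\le M^2\}.$$
For a vector $u$, write $\hat u=(u_i,u_i^2)_i$. If $u\in[-M,M]^k$, then $\hat u$ is an extreme point of $\mathcal P^k$. In each use of Lemma 3.3, we take the bound on $t$ large enough for the scalar concerned.

**Lemma 3.4.** *Consider an arithmetic, $\operatorname{Sgn}$ or least-squares gate with $k$ inputs, and let $\Gamma(u)$ be its set of possible answers at $u$. There is a compact convex set $C$, of size polynomial in that of the gate, such that for all $u\in[-M,M]^k$:*

1. *$(\hat u,\hat v)\in C$ for every $v\in\Gamma(u)$;*
2. *if $\Gamma(u)=\{v\}$ and $(\hat u,V)\in C$, then $V=\hat v$.*

*For a product gate, moreover, any point of $C$ with one input pair equal to $(0,0)$ has output pair $(0,0)$.*

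*Proof.* Each of these gates has a description of the following form: $v\in\Gamma(u)$ if and only if $v$ is a prescribed subvector of some $y$, in a fixed box, such that $(u,y,(u_iy_l)_{i,l})\in D$. Here $D$ is closed, convex and of polynomial size. This is clear for constants, sums and differences. For a product, use $y_1=u_2$ and $v=u_1y_1$. For $\operatorname{Sgn}$, use $|v|\le1$ and $|u|\le uv$. For a least-squares gate, use (4).

Introduce pairs $U_i=(u_i,w_i)\in\mathcal P$. Replace each product $u_iy_l$ by a variable $Z_{il}$, subject to
$$(y_l,U_i,(Z_{il},Z'_{il}))\in\mathcal P^\times .$$
Let $C_0$ be the projection of the resulting set on $(U,v)$. It is compact, convex and of polynomial size. By Lemma 3.3, its fibre over $\hat u$ is exactly $\Gamma(u)$. If this fibre is $\{v\}$, then $(\hat u,v)$ is an extreme point of $C_0$, since $\hat u$ is an extreme point of $\mathcal P^k$.

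Next, for each output coordinate $i$, impose $(v_i,(U,v),W^i)\in C_0^\times$. Pair $v_i$ with the coordinate of $W^i$ in the position of $v_i$. By Lemma 3.3, this coordinate can always be taken equal to $v_i^2$, and it must equal $v_i^2$ when $(U,v)$ is extreme. Projecting gives a set $C$ satisfying both items.

For a product gate with output pair $(v,w)$, add the constraints $v^2\le w$, $w\le M^2w_1$ and $w\le M^2w_2$. They preserve both items and give the last claim. ∎

## 4 Hidden convexity and computation

The two characterizations are proved in §4.1 and applied in §4.2.

### 4.1 The characterizations

**Theorem 4.1.** *There is an absolute constant $\alpha$ such that every lsc function $f:\mathbb S\to\mathbb R\cup\{+\infty\}$ satisfies*
$$\tau(f)\le\alpha\,(d+\kappa(f))^2\qquad\text{and}\qquad\kappa(f)\le\alpha\,(d+\tau(f))^{\alpha}.$$

*Proof.*

• *The bound on $\tau(f)$.* Let $F$ be a factorization of size $r$. When finite, $F(x)$ is the attained minimum of $t$ subject to $A(x,t)+Bz=h$ and $z\in\mathcal Q^r$. Otherwise this program is infeasible. The free variable $t$ can be written as the coordinate $z_{r+1,1}$ of an extra block. One conic gate and $O((d+r)^2)$ arithmetic gates therefore compute $f$, with total size $O((d+r)^2)$.

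• *The bound on $\kappa(f)$ when $0\le f\le1$.* Take the compound circuit of §3.1. Give each wire a pair of variables in $\mathcal P$, the first of which bears the name of the wire. In particular the inputs have pairs $(x_i,w_i)$. Add a variable $t\in[0,1]$ and impose:

- (a) $\sum_iw_i\le1$;
- (b) for each gate, the constraint of Lemma 3.4 on its input and output pairs;
- (c) for each run, $(t,(b,w_b),(\beta,\beta'))\in\mathcal P^\times$ and $(a-\beta)_+^N\le K'\eta$, where $(b,w_b)$ is the pair of $b$ and $\beta,\beta'$ are new variables.

The power constraint in (c) has size $O(\nu)$, by repeated squaring. These constraints thus define a compact convex set of polynomial size. Let $F(x)$ be the least $t$ in its fibre over $x$, or $+\infty$ if the fibre is empty. Then $F$ is convex, lsc and of polynomial size.

Let $x\in\mathbb S$. Take any execution at $x$, give each wire its value and the square of that value, and set $t=f(x)$ and $(\beta,\beta')=t\hat b$. This point is feasible by Lemma 3.4(1) and (5). Hence $F(x)\le f(x)$.

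Conversely, take any feasible point over $x$. Call a wire *exact* if its pair is $\hat u$, where $u$ is its value in the execution just chosen. Since $w_i\ge x_i^2$ and $\|x\|=1$, constraint (a) makes the inputs exact. By Lemma 3.4(2), a gate with exact inputs and a single possible answer has exact outputs.

Consider a run whose threshold is exact. If it is untied, all its wires are exact. If it is tied, its wires are exact up to the first tie, so one factor $g_j^2-\theta^2$ has pair $(0,0)$. By the last claim of Lemma 3.4, so do $\lambda,a,b,\eta$. In both cases $a,b,\eta$ are exact.

By induction on the rounds, all thresholds and all the wires $a,b,\eta$ are exact. Lemma 3.3 now gives $\beta=tb$ in (c), and (5) gives $t\ge f(x)$. Hence $F(x)=f(x)$.

• *The general case.* An lsc function on $\mathbb S$ is bounded below, so we may assume $f\ge0$. The function $f/(1+f)$, set to $1$ where $f=+\infty$, is lsc with values in $[0,1]$ and costs $O(1)$ more gates. Let $H\ge0$ be its factorization constructed above. Put $F=H/(1-H)$ where $H<1$, and $F=+\infty$ elsewhere. This is a convex factorization of $f$, and its epigraph is
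$$\{(x,t):\ \exists u,\ \ H(x)\le u\le1,\ \ (1-u)(1+t)\ge1\}.$$
Its size exceeds that of $H$ by $O(1)$. ∎

**Theorem 4.2.** *A function $f:\mathbb S\to\mathbb R\cup\{+\infty\}$ has a convex factorization of finite size if and only if it is lsc and semialgebraic.*

*Proof.* Sets of finite size are semialgebraic by the Tarski–Seidenberg theorem, which gives necessity. Conversely, a semialgebraic $f$ has $\tau(f)<+\infty$ by Proposition A.2, and Theorem 4.1 applies. ∎

**Remark 4.3.** Both theorems hold on the unit sphere of any norm whose unit ball $\mathbb B$ is strictly convex and has finite size $r$, with $d+r$ in place of $d$ in the bounds. Two points of the proof change. First, replace (a) by $(x_i,x,W^i)\in\mathbb B^\times$ and $w_i=W^i_i$, which forces $w_i=x_i^2$ on the sphere by Lemma 3.3. Second, §A.2 needs a short existential formula for the sphere. One conic gate evaluates the norm, and the true execution of the stable circuit from Proposition 2.5 supplies that formula.

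### 4.2 Consequences

The first consequence concerns the Capra coupling $\langle x,y\rangle/\|x\|$ of [7]. It is the reason for requiring factorizations to be lsc.

**Corollary 4.4.** *For every lsc $f$ with $\tau(f)<+\infty$, there is a convex function $g$, of size polynomial in $d+\tau(f)$, such that*
$$f\Big(\frac x{\|x\|}\Big)=\sup_{y\in\mathbb R^d}\Big(\frac{\langle x,y\rangle}{\|x\|}-g(y)\Big),\qquad\forall x\ne0 .$$

*Proof.* Take $g=F^\star$, the Fenchel conjugate of a smallest factorization $F$. The formula follows from $F^{\star\star}=F$. We may assume that the epigraph of $F$ is nonempty, and we write it as in (1). Replacing $B$ by $BT$, with $T$ from Step 3 of §A.1, makes this representation strictly feasible. By conic duality [5], $g(y)\le t$ if and only if some $\mu$ satisfies $A^\top\mu=(y,-1)$, $B^\top\mu\in\mathcal Q^r$ and $\langle h,\mu\rangle\le t$. ∎

**Corollary 4.5.** *Let $f$ be lsc on $\mathbb S$.*

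1. *If $f$ is the restriction of a convex function of size $r$, not necessarily lsc, then $\kappa(f)$ is polynomial in $d+r$.*
2. *If $f$ is computed by a circuit of size $s$ with additional gates that evaluate functions $f_i$ on spheres, each with $\kappa(f_i)\le r$, then $\kappa(f)$ is polynomial in $d+r+s$.*

*Proof.* The first part of the proof of Theorem 4.1 does not use the closedness of $F$. It bounds $\tau(f)$ in both cases, and the second inequality of the theorem concludes. ∎

Thus small hidden convexity survives minima, products and compositions whenever the result is lsc.

**Comparison with the convex envelope.** For a function $f$ on $\mathbb R^d$ that is constant along open rays, the construction of [7] gives the closed convex envelope $\mathcal L_f$ of its restriction to $\mathbb S\cup\{0\}$. It cannot replace $F$ in our theorems.

- The rank on $n\times n$ matrices is lsc and is computed by Gaussian elimination, so $\kappa(\operatorname{rank})$ is polynomial in $n$. On the other hand, $\mathcal L_{\operatorname{rank}}$ dominates the nuclear norm and is at most $1$ on the convex hull of the unit rank-one matrices. Hence $\{\mathcal L_{\operatorname{rank}}\le1\}$ is the nuclear norm ball. Its section by $\operatorname{tr}X=1$ is a base of the positive semidefinite cone, whose size is infinite for $n\ge3$ [12].
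- Let $f$ be the indicator of the union of the rays through $(z_iz_j)_{i<j}$, for $z\in\{-1,1\}^n$. Then $\tau(f)$ is polynomial in $n$. But $\mathcal L_f$ is the indicator of a copy of the cut polytope, whose size is exponential [13].
- Let $f$ be the indicator of $\{u^{\otimes6}:u\in\mathbb R^3\}$. The domain of $\mathcal L_f$ generates the dual of the cone of nonnegative ternary sextics, so it has no semidefinite representation [18].

Our last consequence concerns exact recovery by convex regularization [21]. Without size bounds, it is known that continuous maps can be realized by parametric convex programs [1].

**Corollary 4.6.** *Let $\Sigma\subset\mathbb R^d$ be nonempty, closed and stable under multiplication by real scalars, and let the $k\times d$ matrix $A$ be injective on $\Sigma$. Suppose that a circuit of size $s$, with the gates of Definition 2.3, decides whether $b\in A\Sigma$ and, if so, returns its preimage in $\Sigma$. Then there is a norm $R$, of size polynomial in $d+k+s$, such that*
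$$R(x)\ge\|Ax\|\quad\text{for all }x,\qquad\text{with equality if and only if }x\in\Sigma.$$
*In particular, every $x\in\Sigma$ is the unique minimizer of $R$ on $\{x':Ax'=Ax\}$.*

*Proof.* The set $X=\{x\in\Sigma:\|Ax\|=1\}$ is compact, since $A$ does not vanish on $\Sigma\cap\mathbb S$. So the inverse $D:AX\to X$ of $A$ is continuous. Extend each $\pm D_i$ by $+\infty$ to the sphere of $\mathbb R^k$, and let $F_i^\pm$ be the factorization given by Theorem 4.1. With $\rho$ a bound on the norms of the points of $X$, put
$$C=\{x:\ \|x\|\le\rho,\ \ \|Ax\|\le1,\ \ F_i^\pm(Ax)\le\pm x_i\ \ \forall i\}.$$
This set is compact and convex, and its points with $\|Ax\|=1$ form $X=-X$.

Let $U$ be the convex hull of $C$, $-C$ and a small ball centred at $0$ on which $\|Ax\|<1$. Suppose that $x\in U$ has $\|Ax\|=1$. By strict convexity, all points used in a convex combination giving $x$ have image $Ax$, so they all equal $D(Ax)$. Hence $x\in X$. The gauge $R$ of $U$ therefore has the stated property, and it has polynomial size by (2).

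Finally, if $x\in\Sigma$, $Ax'=Ax$ and $R(x')\le R(x)$, then $R(x')=\|Ax'\|$. Thus $x'\in\Sigma$, and $x'=x$. ∎

## 5 Conclusion

The hidden convexity of the $\ell_0$ pseudonorm is an instance of a general equivalence. On the sphere, an lsc function has a closed convex extension with a small second-order cone description exactly when it is easy to evaluate with a second-order cone solver. Finding that extension generally requires leaving the convex envelope.

The theorem counts constraints, as is usual for extension complexity. The constants $c$, $K$ and $M$ may be extremely small or large, and we make no claim about conditioning. Nor does the theorem make minimization easy, since the constraint $\|x\|=1$ remains. We leave open the analogue with semidefinite cones on both sides, because §A.1 uses the fact that the nontrivial faces of $\mathcal Q$ are rays.

## A Appendix

### A.1 Stable solution of conic programs

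We prove Proposition 2.5. The method is facial reduction [6], arranged so that it never makes a choice, even after wrong zero answers. We allow divisions until Step 5, so orthogonal projectors $\Pi_V$ onto subspaces $V$ are available by Gram–Schmidt. All loops have polynomial length and are unrolled.

For $0\le j\le r$, let $\psi_j(B)$ be the point of least norm in $B\Delta_j$. It is the unique answer of a least-squares gate with $E=B$. It vanishes if and only if $\ker B$ meets $\Delta_j$. The only other least-squares gates that we use are those of Step 1.

**Step 1: computing a ray.** Let $\Pi$ be *any* $3r\times3r$ matrix, and let $1\le j\le r$. Put $\Pi'=I-\Pi^\top$, and let $\Pi'_j$ be the matrix of $z\mapsto(\Pi'z,z_j)$. Compute
$$\varepsilon=\|\psi_j(\Pi)\|^2+\|\psi_0(\Pi')\|^2+1-\operatorname{sgn}\|\psi_0(\Pi_j')\|^2 .$$
Let $\operatorname{ray}_j(\Pi)$ be the block $y_j$ of a minimizer of $\|\Pi y\|^2+\varepsilon^2\|y\|^2$ on $\Delta_j$.

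This answer is unique in every lazy execution. That is clear if $\varepsilon>0$. If $\varepsilon=0$, the first two terms of $\varepsilon$ vanish and the sign gate has answered $1$, which is then correct. So every minimizer has $\Pi y=0$, there is $z\in\Delta_0$ with $z=\Pi^\top z$, and every such $z$ has $z_j\ne0$. Now $\langle y,z\rangle=\langle\Pi y,z\rangle=0$, and self-duality gives $\langle y_j,z_j\rangle=0$. Since $y_{j,0}=1$, the equality case of the Cauchy–Schwarz inequality forces
$$y_j=(1,\,-z_{j,1}/z_{j,0},\,-z_{j,2}/z_{j,0}),\qquad \mathcal Q\cap z_j^\perp=\mathbb R_+y_j.\tag{7}$$

This argument holds for every $\Pi$, so it settles stability. In Steps 2–4 we need only consider the true execution.

**Step 2: facial reduction.** Given $B$, we compute a block diagonal matrix $T$ and a vector $y^*\in\operatorname{int}\mathcal Q^r$ such that $BTy^*=0$ and
$$\ker B\cap\mathcal Q^r\subset T\mathcal Q^r\subset\mathcal Q^r.\tag{8}$$
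Each block $T_j$ will be $I$, or $0$, or a map $y\mapsto y_0\rho$ with $\rho\in\mathcal Q$ and $\rho_0=1$. We start from $T=I$ and maintain (8).

Let $L=\ker BT$ and $y^*=\psi_0(\Pi_L)\in L$. If $y^*\ne0$, then
$$\langle y^*,y\rangle=\langle y^*,\Pi_Ly\rangle\ge\|y^*\|^2>0\qquad\forall y\in\Delta_0 .$$
So $y^*\in\operatorname{int}\mathcal Q^r$, and we stop.

Otherwise $L^\perp$ meets $\Delta_0$. Put $V_J=\{z\in L^\perp:z_i=0\ \ \forall i\notin J\}$. The property "$V_J$ meets $\Delta_0$" is monotone in $J$ and is tested by $\psi_0(I-\Pi_{V_J})=0$. One pass through the indices finds an inclusion-minimal $J$ with this property.

For the analysis, fix $z\in V_J\cap\Delta_0$. By minimality, $z_j\ne0$ for all $j\in J$. Also $z_j$ lies in the range of $T_j^\top$, since $L^\perp$ is the range of $T^\top B^\top$. Hence $T_j\ne0$ for $j\in J$. There are two cases.

- *Some $j\in J$ has $\psi_j(\Pi_{V_J})=0$.* Compute $\rho=\operatorname{ray}_j(\Pi_{V_J})$. By minimality of $J$ we have $\varepsilon=0$, so (7) gives $\mathcal Q\cap z_j^\perp=\mathbb R_+\rho$. In particular $z_j$ is not a multiple of $(1,0,0)$, so $T_j=I$. Every $y\in L\cap\mathcal Q^r$ is orthogonal to $z$, and therefore has $y_j=y_{j,0}\rho$. Replace $T_j$ by $y\mapsto y_0\rho$.
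- *No such $j$ exists.* Let $y\in L\cap\mathcal Q^r$, and set its blocks outside $J$ to zero. The result is orthogonal to $V_J$. If it were nonzero, a multiple of it would lie in $\Delta_j\cap\ker\Pi_{V_J}$ for some $j\in J$. So $y_j=0$ for all $j\in J$. Replace $T_j$ by $0$ for all $j\in J$.

In both cases $T$ is unchanged on $L\cap\mathcal Q^r$, so (8) persists. The rank of $T$ drops, so there are at most $3r$ updates.

**Step 3: feasibility.** To solve $Bz=h$, $z\in\mathcal Q^r$, apply Step 2 to the homogeneous system $Bz-z_{r+1,0}h=0$ with $r+1$ blocks. If $T_{r+1}=0$, there is no solution, by (8). Otherwise $T_{r+1}y^*_{r+1}$ has a positive first coordinate. Divide $y^*$ by it and drop the last blocks of $y^*$ and $T$. We obtain $y\in\operatorname{int}\mathcal Q^r$ with $BTy=h$. Thus $Ty$ is a solution, and all solutions lie in $T\mathcal Q^r$.

**Step 4: optimization.** If (3) is feasible, the substitution $z=Ty$ makes it strictly feasible. By conic duality [5], it has an optimal solution if and only if the system
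$$y\in\mathcal Q^r,\quad BTy=h,\quad T^\top(\xi-B^\top\mu)\in\mathcal Q^r,\quad\langle\xi,Ty\rangle=\langle h,\mu\rangle$$
is solvable, and then $Ty$ is optimal. After adding blocks for the slacks and the free variables, we solve this system by Step 3. We replace every conic gate by this procedure.

**Step 5: removing divisions.** Replace $u/v$ by $\omega^2u/(\omega^2v+1-\omega^2)$, where $\omega$ is the answer of a sign gate reading $v$. The true execution is unchanged, and no divisor vanishes in any lazy execution. Step 1 contains no division, so its uniqueness argument still applies.

Now carry each wire as a numerator and a positive denominator, using $(u'/u'')/(v'/v'')=u'v''v'/(u''v'^2)$. A sign gate reads the numerator. A least-squares gate reads $(\delta B,\delta E)$, where $\delta>0$ is the product of the denominators of its inputs, and its answer receives the denominator $\delta$. Signs and minimizers are unchanged in every lazy execution. The resulting circuit is stable and of polynomial size, and its output is the required pair $(p,q)$. ∎

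### A.2 Separated scales

We use effective quantifier elimination [4] in the following form. Suppose that a set is defined by an existential formula with at most $\ell\geq2$ variables and at most $\ell$ real polynomials, each of degree at most $\ell$. Then it has a quantifier-free description by polynomials of degree at most $2^{\ell^{O(1)}}$. We call a formula *short* if $\ell$ is polynomial in $d+\tau(f)$.

**Lemma A.1.** *Let $Z\subset\mathbb R^k$ have a quantifier-free description by polynomials of degree less than $N$. For all small enough $c$, the set $\Omega_k$ is either contained in $Z$ or disjoint from it.*

*Proof.* It suffices to show that a nonzero polynomial of degree less than $N$ has constant sign on $\Omega_k$. Order its exponents lexicographically, starting from the last coordinate, and let $\alpha$ be the smallest. Let $\beta$ be another exponent, and let $i$ be the last index where they differ, so that $\beta_i>\alpha_i$. For $\gamma\in\Omega_k$, we have $\gamma^{\beta-\alpha}\le\gamma_1\le c$ if $i=1$. If $i>1$, then
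$$\gamma^{\beta-\alpha}\le\gamma_i\prod_{l<i}\gamma_l^{-\alpha_l}\le\gamma_i\,\gamma_{i-1}^{-(N-1)}\le\gamma_{i-1}\le c .$$
For small $c$, the term of exponent $\alpha$ therefore determines the sign. ∎

*Proof of Lemma 3.1.* The first item is a quantitative form of Abhyankar's bound on the rank of a valuation. The second is an effective Łojasiewicz inequality, in the spirit of [19]. By (4), executions are described by short existential formulas. So are the sets $Z_1$ and $Z_2$ below. We choose $N=2^\nu$, with $\nu$ polynomial, and then $c$, so that Lemma A.1 applies to both.

• Let $Z_1=\bigcup_{x\in\mathbb S}G(x)^d$. Each $G(x)$ is finite, so $\dim Z_1\le\dim\mathbb S=d-1$. Thus $Z_1$ cannot contain $\Omega_d$, which has interior points. The two sets are therefore disjoint.

• Let $\mathcal E$ be the set of tuples formed by a point $x\in\mathbb S$, a number $t\in[f(x),1]$ and values for all wires, subject to two conditions. The arithmetic and least-squares gates are obeyed. The sign gates satisfy $\omega_j\in\{-1,0,1\}$ and $\omega_jg_j\ge0$. This set is bounded, and it is closed because $f$ is lsc. It has a short formula, in which $t\ge f(x)$ is expressed through a second, true execution.

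Let $Z_2$ be the compact image of $\mathcal E$ under $(u,e)$, where $u=(m(p-tq))_+$. On $\mathcal E$ we have $m\ge0$. If $m>0$ and $e=0$, the execution is true, so $p-tq\le0$. Hence $Z_2$ contains no point $(u,0)$ with $u>0$.

The closure of $\Omega_2$ contains $(c,0)$, so $\Omega_2$ is not contained in $Z_2$ and must be disjoint from it. Thus $u^N\le e$ on the part of $Z_2$ where $u\le c$. On the compact part where $u\ge c$, we have $e>0$ and $u^N/e$ is bounded. So $u^N\le Ke$ on $Z_2$ for some $K$. Every lazy execution, together with $t=f(x)$, belongs to $\mathcal E$, which proves the second item. ∎

### A.3 Semialgebraic functions

**Proposition A.2.** *Every semialgebraic function $f$ has $\tau(f)<+\infty$.*

*Proof.* For $c_0,\dots,c_n\ge0$ with $c_1,\dots,c_n$ not all zero, let $\operatorname{root}(c)$ be the nonnegative solution $v$ of $\sum_{j\ge1}c_jv^j=c_0$. Set $\operatorname{root}(c)=0$ for other arguments. One conic gate finds this solution, by maximizing $v_1$ subject to
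$$v_0=1,\qquad v_j\ge0,\qquad v_j^2\le v_{j-1}v_{j+1}\ \ (0<j<n),\qquad\sum_{j\ge1}c_jv_j\le c_0 .$$
Indeed, these constraints imply $v_j\ge v_1^j$.

Let $\mathbb R'\supset\mathbb R$ be a real closed field and let $x\in\mathbb R'^d$. Let $\mathbb K$ be the smallest subfield that contains $\mathbb R$ and the $x_i$ and is closed under $\operatorname{root}$. We claim that $\mathbb K$ is real closed.

Consider the valuation ring of the elements of $\mathbb K$ bounded by an integer. An ordered field is real closed if this ring is henselian, with real closed residue field and divisible value group [11, §4.3]. The residue field is $\mathbb R$. The value group is divisible because positive elements have all their radicals in $\mathbb K$.

For Hensel's property, it suffices to find an infinitesimal root of
$$P(X)=p_0+X+p_2X^2+\dots+p_nX^n,$$
where the $p_j$ are bounded and $p_0\ne0$ is infinitesimal. With $\delta=|p_0|^{1/2}$, the polynomial $\tilde P(X)=P(\delta X)/\delta$ differs from $X$ by infinitesimal coefficients. So
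$$(V+n)^n\,\tilde P\Big(\frac{V-1}{V+n}\Big)$$
differs by infinitesimal coefficients from $(V-1)(V+n)^{n-1}$. The latter has a negative constant term. For $1\le j\le n$, its coefficient of $V^j$ is
$$n^{n-1-j}\binom{n-1}{j-1}\Big(n-\frac{n-j}{j}\Big)>0 .$$
Thus $\operatorname{root}$ supplies a positive zero $v\in\mathbb K$ of the former polynomial, and $\delta(v-1)/(v+n)$ is the required root of $P$. This proves the claim.

It follows that, whenever $f(x)$ is finite, it lies in $\mathbb K$. It is then the value at $x$ of an expression built from real constants, field operations and $\operatorname{root}$. This holds in every real closed extension of $\mathbb R$. By the compactness theorem of first-order logic, one finite list of expressions suffices for all real points $x$ in the domain of $f$. A circuit evaluates them all and selects a correct one, using quantifier-free descriptions of the domain and the graph of $f$. ∎
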